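# Double Oracle Can Take Exponential Time to Defend a Power Grid Against a Single Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cascading failure game of Shakarian, Lei and Lindelauf, a defender hardens nodes of a power grid and an attacker destroys nodes. When the attacker can destroy only one node, both best responses are easy to compute and the double oracle algorithm is exact. We show that it can still need exponentially many iterations. For every fixed $\varepsilon>0$ we construct $N$-node grids, with a node order, on which the algorithm runs for $2^{N^{\Omega(1)}}$ iterations when it starts from the empty strategies and breaks the defender's ties by that order. This holds whichever exact equilibria and attacker best responses it selects. Throughout these iterations, some attack on its defense disconnects at least $N^{1-\varepsilon}$ loads in expectation, although a deterministic defense limits the loss to one. On a second family of grids, from specified initial strategy sets of polynomial size, it needs $2^{N^{\Omega(1)}}$ iterations under every tie-breaking rule. Both families are ordinary single-attack security games with polynomially bounded integer payoffs.

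**Keywords:** power grid defense, security games, double oracle, lower bounds

## 1. Introduction

A defender who hardens $k_d$ nodes of a network has too many strategies to list. The double oracle algorithm [2] avoids listing them. It solves a small restricted game, adds a best response for each player, and repeats. Shakarian, Lei and Lindelauf [1] use it to compute minimax defenses of power grids. They prove that best responses are NP-hard in general, but easy when the attacker has one resource ($k_a=1$). In that case their algorithm is exact, and it is efficient provided that it converges in polynomially many iterations. They also raise the prospect of limiting the number of iterations without harming the defense.

In this paper we show that neither polynomial convergence nor a safe polynomial limit can be guaranteed, even for $k_a=1$. The difficulty lies in the algorithm. With $k_a=1$ the game is the basic zero-sum security game, which can be solved directly in polynomial time [4].

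In Section 2 we express each iteration as a covering linear program. In Section 3 we make such programs count in binary. A counter needs costs that double from digit to digit, whereas the payoffs on an $N$-node grid are integers no larger than $N$. We therefore build digits whose effective costs are very small differences between sums of unit fractions. In Section 4 we prove that the algorithm of [1], from its own starting point, assembles $n$ such digits and then counts through all $2^n$ settings. That result depends on the order in which the defender's oracle scans the nodes. We then prove a bound that holds for all tie-breaking rules but depends on the initial strategies. Section 5 compares these results with earlier lower bounds, chiefly those of Zhang and Sandholm [3].

## 2. Technical Preliminaries

In the game of [1], a grid is a graph with source nodes $V_{src}$ and load nodes $V_{ld}$. The attacker picks a set $V_a$ of at most $k_a$ nodes, and the defender picks a set $V_d$ of at most $k_d$ nodes. The nodes of $V_a\setminus V_d$ are removed. Each load draws one unit along shortest paths from its nearest sources. Edges carrying more than $1+\alpha$ times their initial flow fail, repeatedly, until none does. The attacker's payoff is the number of loads that are removed or have no path to a source.

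Throughout, $k_a=1$ and $\alpha\ge0$ is arbitrary. We write $[n]=\{1,\dots,n\}$ and $z(U)=\sum_{i\in U}z_i$.

**Definition 2.1 (Comb Grid).** The comb grid with positive integer weights $w_1,\dots,w_q$ has $q$ sources joined in a path. Source $i$ has $w_i$ pendant loads. There is also one isolated load. The *cost* of source $i$ is $c_i=1/w_i$.

No edge of a comb grid ever overloads. We use *damage* to mean the payoff minus the 1 contributed by the isolated load, and we measure game values in damage. Attacking an unhardened source $i$ does damage $w_i$. Attacking an unhardened pendant load does damage 1. All other attacks do none. A mixed defense *concedes* the largest expected damage of an attack on it.

**The Algorithm.** DOUBLE_ORACLE keeps strategy sets $ATK$ and $DEF$, both initially $\{\emptyset\}$ in [1]. Each iteration computes optimal strategies $\mathbf{Pr}_a,\mathbf{Pr}_d$ for the game restricted to these sets. It then adds a best response to each. It stops when both responses are already present, and $\mathbf{Pr}_d$ is then minimax in the full game [2]. Since the game is finite, every run eventually stops.

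The *score* of a node is its probability under $\mathbf{Pr}_a$ times the damage done by destroying it. A defense is a best response exactly when it has maximum total score.

**Definition 2.2 (Ordered Oracle).** Given an order of the nodes, the ordered oracle hardens the $k_d$ nodes of highest score, preferring later nodes in a tie.

On a comb grid this is the greedy oracle of [1], scanning the nodes in a fixed order. That routine replaces its current candidate on a tie. It stops early only at expected payoff zero, which the isolated load prevents. (We read its score as the decrease in expected payoff and its budget as $k_d$, following the text of [1]. The printed pseudocode has small slips in both.)

The *cut* of a defense $V_d$ is the set $V_{src}\setminus V_d$. Consider the program

$$\min\{c\cdot z:\ z\ge0,\ z(U)\ge1\text{ for the cut }U\text{ of each defense in }DEF\}.\tag{1}$$

We say that $z$ *satisfies* the cut $U$ if $z(U)\ge1$.

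**Fact 2.1.** Suppose that $ATK$ consists of $\emptyset$ and all single sources, that no cut is empty, and that (1) has optimum $\lambda<1$. Then the restricted game has value $1/\lambda$. The score vectors of optimal attacker strategies are exactly the vectors $z/\lambda$ with $z$ optimal in (1). The iteration leaves $ATK$ unchanged.

*Proof.* The available score vectors are the $u\ge0$ with $c\cdot u\le1$, and $u$ guarantees damage $\min_U u(U)$. Rescaling gives the first two claims. Attacking a load does damage at most $1<1/\lambda$, so it is not a best response. ∎

## 3. Counting with Small Payoffs

We begin with the counter. Order the subsets $S$ of $[n]$ by $\sum_{i\in S}2^i$, and write $\overline S=[n]\setminus S$. For $i\in S$ let

$$S_i=[i-1]\cup\{j\in S:j>i\}.$$

Then $S_i<S$. Every $T<S$ is contained in some $S_i$: take $i$ to be the largest element on which $T$ and $S$ differ.

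**Proposition 3.1.** Suppose that $\delta_j>\sum_{i<j}\delta_i$ for all $j\in[n]$. For each $S$ there are $\nu_j>0$ such that, for all $x$,

$$\sum_j\delta_jx_j=\sum_{i\in S}\delta_i\,x(\overline{S_i})+\sum_{j\notin S}\nu_jx_j.\tag{2}$$

The indicator vector $\mathbf 1_S$ is the unique minimizer of $\delta\cdot x$ subject to $x\ge0$ and $x(\overline T)\ge1$ for all $T<S$.

*Proof.* We have $\overline{S_i}=\{i\}\cup\{j\notin S:j>i\}$, so (2) holds with $\nu_j=\delta_j-\sum_{i\in S,\,i<j}\delta_i$. The vector $\mathbf 1_S$ is feasible. By (2), every feasible $x$ costs at least $\sum_{i\in S}\delta_i$. Equality forces $x_j=0$ outside $S$, and then $x_i=1$ on $S$. ∎

Using the $\delta_j$ as costs of sources would require exponentially many loads. The next proposition supplies widely separated numbers using only small weights. From now on $n$ is sufficiently large and $r=6n^2$.

**Proposition 3.2.** There are an integer $s\in[r^3,2r^3]$ and positive numbers $\Delta_1,\dots,\Delta_n$ satisfying

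$$\Delta_j\le2^{-\sqrt n}\Delta_{j+1}\quad(j\in[n],\ \Delta_{n+1}:=1)$$

with the following property. For each integer $M\in[r/2,r]$, each $j\in[n]$ and either sign, there are $M$ distinct integers between $s^2$ and $(s+2M)^2$ whose reciprocals sum to

$$\Sigma_M\pm\Delta_j,\qquad\text{where }\Sigma_M=\frac{M}{s(s+2M)}.$$

*Proof.* Divide $(r^3,2r^3]$ into intervals $(s,s+r]$, so that each $s$ is even. By the prime number theorem, one of them contains $L=\Omega(r/\log r)$ primes. Fix this $s$ and put

$$\phi(t)=\frac1{t(t+1)(t+2)}.$$

Consider the $L$ numbers $\phi(p-1)$, with $p$ a prime in the interval. Each such $p$ divides the denominator of its own term and of no other, because $p$ is odd and $2p>s+r$. Hence the $2^L$ subset sums are distinct. They form a set $X_{n+1}\subseteq[0,1]$.

For $j=n,\dots,1$, divide the convex hull of $X_{j+1}$ into $\lceil2^{\sqrt n}\rceil$ equal intervals. Let $X_j$ consist of the points of $X_{j+1}$ in a fullest interval. As $L/n^{3/2}\to\infty$, every $X_j$ has at least two points. Let $\Delta_j$ be its diameter. The required inequalities hold. Moreover, $\Delta_j$ is a difference of two subset sums, so for either sign

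$$\pm\Delta_j=\sum_t\epsilon_t\phi(t),\qquad\epsilon_t\in\{-1,0,1\},$$

where $t$ runs over $s,s+2,\dots,s+2M-2$.

Now use the identities

$$\frac1{t(t+2)}+\phi(t)=\frac1{t(t+1)},\qquad \frac1{t(t+2)}-\phi(t)=\frac1{(t+1)(t+2)}.$$

They show that $\frac1{t(t+2)}+\epsilon_t\phi(t)$ is always the reciprocal of an integer strictly between $t^2$ and $(t+2)^2$. Finally, $\sum_t\frac1{t(t+2)}$ telescopes to $\Sigma_M$. ∎

Next we describe a group of sources that the algorithm will turn into one digit.

**Definition 3.1 (Gadget).** A gadget with parameters $M\ge2$ and $0<2\delta\le\gamma$ consists of sources $Z=\{f,g\}$ and $B=\{a_1,\dots,a_{M+1}\}$. Write $\kappa_i$ for the cost of $a_i$, and put $v=c(B)/M$. We require:

- (G1) $c_f=2\gamma$ and $c_g=3\gamma$.
- (G2) $\kappa_{i+1}\ge\kappa_i+6\gamma$ for $i\in[M]$.
- (G3) $M(\kappa_M-\kappa_1+6\gamma)\le\kappa_1$.
- (G4) $v-\kappa_{M+1}=5\gamma-2\delta$.

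A *state* is a pair $\sigma=(i,W)$ with $0\le i\le M+1$ and $W\subseteq Z$, other than $(M+1,Z)$. States are ordered first by $i$, and then by $W$ in the order $\emptyset,\{f\},\{g\},Z$. Put $B_0=B$ and $B_i=B\setminus\{a_i\}$. The *cut of the state* is

$$U^\sigma=B_i\cup(Z\setminus W).$$

Let $y^\sigma$ be the vector that is 0 on $U^\sigma$ and 1 on the rest of the gadget.

Part (a) below will force the algorithm to visit the states in order. Part (b) says that the gadget afterwards behaves like a single variable $y(Z)$ of cost $\delta$.

**Proposition 3.3.** Let $y\ge0$ be a vector on a gadget.

(a) The vector $y^\sigma$ satisfies the cuts of all states before $\sigma$. If $y$ satisfies them, then
$$c\cdot y\ge c\cdot y^\sigma+\gamma\,y(U^\sigma).$$
If in addition $y(U^\sigma)=0$, then $y\ge y^\sigma$.

(b) If $y$ satisfies the cuts of all states, then $c\cdot y\ge v+\delta\,y(Z)$. For each $x\in[0,1]$, exactly one such $y$ has $y(Z)=x$ and attains equality. It is positive on $B$ and has $y_f=y_g=x/2$.

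*Proof.* Write $y_k$ for the coordinate at $a_k$.

(a) Let $\sigma=(i,W)$. Each earlier cut contains $a_i$ or meets $W$, so $y^\sigma$ satisfies it. Put $\tau=y(B_i)$, $\eta=c(W)+\gamma\le6\gamma$ and $\kappa_0=0$. We first show that

$$\sum_k\kappa_ky_k\ge\kappa_i+\eta\tau.\tag{3}$$

For $i=0$ this follows from $\kappa_1\ge6\gamma$. For $i\ge1$, put $\theta=y(B)-1$. The cut of $(0,Z)$ gives $\theta\ge0$, and the cut of $(k,Z)$ gives $y_k\le\theta$ for $1\le k<i$. By (G2),

$$\begin{aligned}\sum_k\kappa_ky_k&=\kappa_i+\eta\tau+\kappa_i\theta+\sum_{k\ne i}(\kappa_k-\kappa_i-\eta)y_k\\ &\ge\kappa_i+\eta\tau+\theta\Big[\kappa_i-\sum_{1\le k<i}(\kappa_i-\kappa_k+\eta)\Big].\end{aligned}$$

For $i\le M$ the bracket is nonnegative by (G3). For $i=M+1$ it equals $M(5\gamma-2\delta-\eta)$ by (G4). This is nonnegative because $W\ne Z$ gives $\eta\le4\gamma$. So (3) holds.

The cuts of $(i,\emptyset)$, $(i,\{f\})$ and $(i,\{g\})$ say, respectively, that $y_f+y_g$, $y_g$ and $y_f$ are at least $1-\tau$. For each of the four choices of $W$, those that precede $\sigma$ give

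$$2\gamma y_f+3\gamma y_g\ge c(W)(1-\tau)+\gamma\,y(Z\setminus W).$$

Adding (3) proves the inequality. If $y(U^\sigma)=0$, then $\tau=0$ and the same cuts give $y\ge1$ on $W$. For $i\ge1$, the bound $y(B)\ge1$ also gives $y_i\ge1$.

(b) Every state's cut contains one of the $M+2$ cuts

$$B_1,\ \dots,\ B_M,\quad B_{M+1}\cup\{f\},\quad B_{M+1}\cup\{g\}.$$

Multiply their inequalities by the positive numbers $v-\kappa_1,\dots,v-\kappa_M$, $2\gamma-\delta$ and $3\gamma-\delta$. By (G4), the last two add up to $v-\kappa_{M+1}$. All the multipliers therefore add up to $(M+1)v-c(B)=v$. In the sum of the inequalities, $y_k$ has coefficient $\kappa_k$, and we obtain $c\cdot y-\delta\,y(Z)\ge v$.

Equality holds exactly when all $M+2$ cuts are tight. Given $y(Z)=x$, this means

$$y_f=y_g=\frac x2,\qquad y_1=\dots=y_M=\frac{1-x/2}M,\qquad y_{M+1}=y_1+\frac x2.\qquad∎$$

**Proposition 3.4.** There are gadgets $1,\dots,n$ with parameters $M_j=r-3nj$, $\gamma_j$ and $\delta_j$ such that $\delta_{j+1}\ge2\delta_j$ for $j<n$, and every cost is the reciprocal of an integer of size $n^{O(1)}$.

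*Proof.* Fix $j$ and let $M=M_j\in[r/2,r]$. Proposition 3.2 gives unit fractions $\kappa_1<\dots<\kappa_M$ with sum $\Sigma_M-\Delta_j$. Set

$$\gamma=s^{-5},\qquad\delta=\frac{\Delta_j}{2M},\qquad\kappa_{M+1}=\frac{\Sigma_M-5M\gamma}{M-1},$$

and define $c_f,c_g$ by (G1). Then $M(v-\kappa_{M+1})=5M\gamma-\Delta_j$, which is (G4). Also $2\delta\le\gamma$, since $\Delta_j\le2^{-\sqrt n}$.

The numbers $\kappa_1,\dots,\kappa_M$ are $\Theta(s^{-2})$, consecutive ones differ by $\Omega(s^{-4})$, and $\kappa_M-\kappa_1=O(Ms^{-3})$. As $M^2=o(s)$, this gives (G3), and (G2) for $i<M$. It also gives (G2) for $i=M$, because $\kappa_{M+1}\ge\kappa_1+\kappa_1/M-10\gamma$.

Write $\kappa_{M+1}=P/Q$ with positive integers $P,Q\le s^{O(1)}$. Divide all costs, and also $\gamma$ and $\delta$, by $6P$. This preserves Definition 3.1 and makes every reciprocal cost an integer of size $n^{O(1)}$. After the division, $\delta_j/\Delta_j$ lies between $n^{-O(1)}$ and 1. Hence $\delta_{j+1}/\delta_j\ge2^{\sqrt n}n^{-O(1)}\ge2$. ∎

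## 4. Computational Complexity of Double Oracle

Table 1 summarizes our bounds. In both, the restricted equilibria and the attacker's best responses are exact but otherwise arbitrary.

| Initial strategies | Defender's oracle | Iterations | Damage conceded, relative to minimax | Result |
|---|---|---|---|---|
| $\{\emptyset\}$, as in [1] | Ordered, for a specified order | $2^{N^{\Omega(1)}}$ | at least $N^{1-\varepsilon}$ | Thm. 1 |
| Specified, of polynomial size | Any exact best response | $2^{N^{\Omega(1)}}$ | $N^{\Omega(1)}$ | Thm. 2 |

*Table 1: Lower bounds for $k_a=1$ on grids with $N$ nodes.*

**Starting from the Empty Strategies.** Here the algorithm must generate the cuts of every gadget itself. We place loads between the gadgets in the node order. The oracle then keeps each gadget hardened until the previous one has passed through all its states.

**Theorem 1.** Fix $\varepsilon>0$. For all sufficiently large $n$ there is a comb grid with $q=O(n^3)$ sources and $N\le n^{O_\varepsilon(1)}$ nodes, and an order of its nodes, such that the following hold for $k_a=1$ and $k_d=q$.

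1. Hardening all sources concedes damage at most 1.
2. Every run of DOUBLE_ORACLE from $ATK=DEF=\{\emptyset\}$ with the ordered oracle lasts at least $2^n$ iterations.
3. At the start of each of the first $2^n$ iterations, every mixture of the defenses in $DEF$ concedes at least $N^{1-\varepsilon}$.

*Proof.* The sources are the gadgets of Proposition 3.4 and one further source $h$. Give $h$ weight $K$, and multiply all gadget weights by $Kq$. Rescale the $\gamma_j$ and $\delta_j$ accordingly. The gadgets now have total cost less than $1/K$. As $N\le Kn^{O(1)}$, we can take $K>2$ to be a fixed power of $n$ with $K/2\ge N^{1-\varepsilon}$. Part 1 is immediate.

Choose $r$ pendant loads and call them *spacers*. The order begins with all other loads. It ends with the following $q+r$ nodes, which we call the *tail*:

$$h,\ \text{gadget }1,\ 3n\text{ spacers},\ \text{gadget }2,\ 3n\text{ spacers},\ \dots,\ \text{gadget }n,\ \text{the remaining spacers}.$$

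Suppose no load has positive score. Then the oracle hardens the whole tail except for its first $r$ nodes of score zero. We call these $r$ nodes the *window*.

*Step 1: the attacker acquires every source.* As long as $ATK$ contains neither $h$ nor a load, every cut contains $h$. Every mixture of $DEF$ then concedes at least $K>1$. So no load is a best response, and by part 1 the algorithm cannot stop. Hence in some iteration the attacker's best response is $h$.

In that iteration, $\mathbf{Pr}_d$ leaves each gadget source $i$ unhardened with probability at most $K/w_i=Kc_i$. These probabilities sum to less than 1. Some defense in $DEF$ therefore hardens every gadget source, and its cut is $\{h\}$.

When the oracle produced that defense, its window consisted of $h$ and $r-1$ spacers. Only $3n(n-1)<r-1$ spacers precede gadget $n$, so the window extended past every gadget. Thus every gadget source had positive score and belongs to $ATK$.

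At the end of the iteration that adds $h$, the set $ATK$ consists of $\emptyset$ and all single sources. Every cut contains $h$, and one cut equals $\{h\}$. Whatever choices were made so far, the constraints of (1) now reduce to $z\ge0$ and $z_h\ge1$.

*Step 2: the run continues while no cut is empty.* In that case the all-ones vector is feasible in (1) and costs less than $2/K$. By Fact 2.1, $ATK$ stays fixed and the restricted value exceeds $K/2>1$. So the algorithm does not stop, and every mixture of $DEF$ concedes more than $K/2$. Also $h$ has positive score, so it is in no new cut.

*Step 3: the subsequent iterations.* Add a formal gadget $n+1$ that has no nodes and one state, whose cut is empty. List lexicographically the triples $(j,\sigma,S)$ in which $j\in[n+1]$, $\sigma$ is a state of gadget $j$, and $S\subseteq[j-1]$. Write $Z_i$ and $v_i$ for the pair $Z$ and the number $v$ of gadget $i$. We claim that the iterations after Step 1 follow this list, and that iteration $(j,\sigma,S)$ adds the cut

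$$U^\sigma\cup\bigcup_{i<j,\ i\notin S}Z_i.\tag{4}$$

Assume this for all earlier triples. The last cut added for an earlier pair $(j',\sigma')$ was $U^{\sigma'}$, and it implies the other cuts added for that pair. Put $x_i=z(Z_i)$ for $i<j$, and $x_j=z(U^\sigma)$. Besides $z\ge0$, the constraints of (1) are:

- $z_h\ge1$;
- the cuts of all states of gadgets $1,\dots,j-1$;
- the cuts of the states of gadget $j$ before $\sigma$;
- $x([j]\setminus T)\ge1$ for all $T<S$.

Proposition 3.3 gives

$$c\cdot z\ \ge\ c_h+\sum_{i<j}v_i+c\cdot y^\sigma+\sum_{i<j}\delta_ix_i+\gamma_jx_j.$$

For $j=n+1$, the terms for gadget $j$ are omitted. Each of $\delta_1,\dots,\delta_{j-1},\gamma_j$ is at least twice its predecessor. By Proposition 3.1, the right side is minimized only at $x=\mathbf 1_S$.

By Proposition 3.3, exactly one feasible $z$ attains this minimum. It has $z_h=1$, equals $y^\sigma$ on gadget $j$, and vanishes on later gadgets. On a gadget $i<j$ it has no zeros if $i\in S$, and its zero set is $Z_i$ otherwise. By Fact 2.1, the scores are proportional to this $z$.

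It remains to locate the window. For $j\le n$, the number of zero-score tail nodes up to the end of gadget $j$ is at most

$$3n(j-1)+2(j-1)+M_j+3=r-3n+2j+1\le r.$$

All of them are therefore in the window. For $j<n$, gadget $j+1$ is preceded by $3nj$ spacers and by at least $M_j$ zeros of gadget $j$. Since $3nj+M_j=r$, the window meets no later gadget. For $j=n+1$, at most $3n(n-1)+2n\le r$ zero-score tail nodes occur up to the end of gadget $n$, so all are in the window. In every case the new cut is (4), which proves the claim.

The cut (4) is empty only for the last triple, and there are $2^n$ triples with $j=n+1$. Parts 2 and 3 follow from Steps 1 and 2. ∎

On this grid, the deterministic load-based defense of [1] hardens exactly the sources. Indeed, source $i$ lies on at least $(q-1)w_i>q$ source-to-load paths, while a load lies on at most $q$. That heuristic thus beats double oracle by a factor of $N^{1-\varepsilon}$ in damage throughout the first $2^n$ iterations.

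**Arbitrary Tie-Breaking.** Theorem 1 exploits the way the oracle spends resources on unattacked nodes. An oracle that spent them on the most valuable nodes would find the good defense at once. In the next construction the defender has no spare resources, and the remaining ties do not affect the count.

**Theorem 2.** For all sufficiently large $n$ there are a comb grid with $n^{O(1)}$ nodes, a budget $k_d$, and initial sets $ATK$ and $DEF$ of size $n^{O(1)}$ with the following property. For $k_a=1$, every run of DOUBLE_ORACLE from these sets, with any exact best responses, lasts at least $2^n$ iterations. At the start of each of the first $2^n$ iterations, every mixture of $DEF$ concedes at least $n$ times the minimax damage.

*Proof.* Put

$$M=r,\qquad\zeta_k=Mk+\binom k2,\qquad\rho=\zeta_n,\qquad R=\rho(M+n),\qquad\beta=\frac1{4R}.$$

The sources and their costs, up to a common factor, are as follows:

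- for each $i\in[n]$, a source $a_i$ of cost $\Sigma_M+n-1$;
- for each $i\in[n]$, a set $Z_i$ of $M$ sources whose costs, taken from Proposition 3.2, sum to $\Sigma_M+\Delta_i$;
- for each unordered pair $i\ne j$, a source $b_{ij}$ of cost 1;
- a set $F$ of $4R+1$ sources, each of cost $c_F=5Rn^2$.

To obtain the grid, divide all costs by $4Rc_FP$, where $P$ is the numerator of $\Sigma_M+n-1$. The weights are then integers of size $n^{O(1)}$, and members of $F$ have weight $w_F\ge4R$. A common factor does not change the minimizers of (1), so we compute with the undivided costs.

Let $q$ be the number of sources and $k_d=q-\rho$. Let $ATK$ consist of $\emptyset$ and all single sources. Fix $F_2,F_3\subseteq F$ of sizes $2R$ and $3R$. The initial defenses are the sets of sources whose cuts are

$$F\setminus\{e\}\ \ (e\in F),\qquad F_3\cup\{a_i,e\}\ \ (e\in Z_i),\qquad F_2\cup\{a_i,a_j,b_{ij}\}.\tag{5}$$

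Each cut has at least $\rho$ elements, so these defenses respect the budget.

For $x\in\mathbb R^n$, let $z(x)$ equal $\beta$ on $F$, $\frac14-x_i$ at $a_i$, $x_i$ on $Z_i$, and $x_i+x_j$ at $b_{ij}$. These are exactly the vectors at which all cuts (5) are tight. Their cost is a constant plus $\sum_i\Delta_ix_i$.

We claim that the iterations run through the sets $S\subseteq[n]$ in order, and that iteration $S$ adds a cut $U_S$ of the following form. With $k=|\overline S|$, it consists of the sets $Z_i$ with $i\notin S$, the sources $b_{ij}$ with $i,j\notin S$, and some $\rho-\zeta_k$ members of $F$. Assume this for all $T<S$.

*A feasible point.* Let $T<S$ and $k=|\overline T|$. Whichever members of $F$ were chosen, $z(x)$ satisfies $U_T$ exactly when

$$x(\overline T)\ge D_k:=\frac{1-\beta(\rho-\zeta_k)}{M+k-1}.$$

Since $\beta\rho\le1/(M+n)$, we have $\frac1{M+k}\le D_k\le\frac1{M+k-1}$. Thus $D_k$ is nonincreasing in $k$.

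For $i\in S$ put $k_i=|\overline{S_i}|$ and $x^*_i=D_{k_i}$. Put $x^*_j=0$ outside $S$. Then $z^*=z(x^*)$ is nonnegative. Each $T<S$ lies in some $S_i$, so $x^*(\overline T)\ge D_{k_i}\ge D_{|\overline T|}$. Hence $z^*$ is feasible.

*It is the unique optimum.* We write $c$ as a positive combination of constraints that are tight at $z^*$. For $i\in S$, give $U_{S_i}$ the multiplier $\Delta_i/(M+k_i-1)$. For $j\notin S$, choose one $e\in Z_j$ and give $z_e\ge0$ the multiplier $\nu_j$ from (2), applied with $\delta=\Delta$. Subtract this combination from $c$ and call the result $c'$.

These multipliers total at most $2\Delta_n\le2^{1-\sqrt n}$, so $c'>0$. By (2), $c'\cdot z(x)$ does not depend on $x$. That is,

$$c'(a_i)=c'(Z_i)+\sum_{j\ne i}c'(b_{ij}).$$

Give $F_3\cup\{a_i,e\}$ the multiplier $c'(e)$, and give $F_2\cup\{a_i,a_j,b_{ij}\}$ the multiplier $c'(b_{ij})$. After subtracting these too, the remainder $c''$ vanishes outside $F$. All multipliers used so far total less than $n^2$, so $c''(e)\in[c_F-n^2,c_F]$ on $F$. Finally, $c''=\sum_{e\in F}\mu_e\mathbf 1_{F\setminus\{e\}}$, where

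$$\mu_e=\beta c''(F)-c''(e)\ge\beta c_F-(1+\beta)n^2>0.$$

So $z^*$ is optimal, and every optimum makes all these constraints tight. Tightness of (5) gives $z=z(x)$. Tightness of the others gives $x=x^*$.

*The restricted value.* We have $c\cdot z^*\le3c_F$. In the actual grid, the optimum of (1) is therefore at most $3/w_F<1$. Fact 2.1 applies, and the restricted value is at least $w_F/3$.

In the full game, the defender can harden all sources except a uniformly random $\rho$-subset of $F$. This concedes at most $\max\{1,\beta\rho w_F\}=w_F/(4(M+n))$. The restricted value thus exceeds $n$ times the minimax damage, and the algorithm does not stop.

*The next cut.* Let $k=|\overline S|$. The vector $z^*$ vanishes at exactly the $\zeta_k$ sources outside $F$ named in the claim. It equals $\beta$ on $F$ and exceeds $\beta$ at all other sources. At least $k_d$ nodes have positive score. Every best response therefore leaves unhardened exactly those $\zeta_k$ sources, $\rho-\zeta_k$ members of $F$, and the loads. This proves the claim for all $2^n$ sets $S$. ∎

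## 5. Related Work

The game, the greedy oracle and the special role of $k_a=1$ come from [1]. Double oracle is due to McMahan, Gordon and Blum [2], and Jain et al. [5] applied it to security games on graphs. Fact 2.1 is the usual conversion of a matrix game into a covering program.

The closest earlier results are those of Zhang and Sandholm [3], who prove exponential lower bounds for stochastic and extensive-form games. In all their examples, both players have exponentially many pure strategies. Their bounds that hold regardless of tie-breaking use either a game whose equilibria have exponential support or a partially observable game that compares two binary numbers. Their zero-sum tree-form example needs adversarial choices of the initial strategies, the restricted equilibria and the best responses.

In our games the attacker has only $N+1$ pure strategies, so there is a minimax defense with support $O(N)$, and best responses are found by sorting. Neither of our theorems needs an adversarial choice of equilibria. We know of no earlier superpolynomial bound for double oracle on the basic security game.

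Li and Huang [6] show that restricted solutions with full support avoid the tree-form bound of [3]. Our theorems concern exact restricted equilibria and do not cover such smoothed variants. Gutowski et al. [7] observe that large equilibrium supports force exponentially many iterations in a controller placement game.

Once $ATK$ is complete, double oracle is a form of Kelley's cutting-plane method, which is known to need exponentially many steps on general convex functions [8, Section 3.3]. Forcing an algorithm through all settings of $n$ bits is a standard idea, going back at least to Klee and Minty [9] and also used in [3]. The contribution here is to realize such a counter with small integer payoffs and a top-$k$ oracle and, in Theorem 1, to make the algorithm build the counter itself.

## 6. Conclusion

We have shown that the exactness guarantee of [1] for a single attack cannot be strengthened to polynomial convergence. For the ordered oracle, no polynomial limit on iterations guarantees a defense within a factor $N^{1-\varepsilon}$ of minimax. No tie-breaking rule gives polynomial convergence from all initial sets of polynomial size.

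These are worst-case results with unoptimized exponents, and they do not predict behavior on real grids. We have not proved a bound that holds both from the empty start and for every tie-breaking rule. In particular, it remains open whether double oracle is polynomial from the empty start when ties favor the most valuable nodes.

## References

[1] P. Shakarian, H. Lei, and R. Lindelauf. Power grid defense against malicious cascading failure. In *AAMAS*, 2014. arXiv:1401.1086.

[2] H. B. McMahan, G. J. Gordon, and A. Blum. Planning in the presence of cost functions controlled by an adversary. In *ICML*, 2003.

[3] B. H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. In *IJCAI*, 2024. arXiv:2405.06797.

[4] C. Kiekintveld, M. Jain, J. Tsai, J. Pita, F. Ordóñez, and M. Tambe. Computing optimal randomized resource allocations for massive security games. In *AAMAS*, 2009.

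[5] M. Jain, D. Korzhyk, O. Vaněk, V. Conitzer, M. Pěchouček, and M. Tambe. A double oracle algorithm for zero-sum security games on graphs. In *AAMAS*, 2011.

[6] B. Li and L. Huang. Interior meta-solvers break an exponential double oracle barrier. arXiv:2612.39194, 2026.

[7] G. Gutowski, K. Junosza-Szaniawski, A. Lauerbach, and A. Wolff. Modelling network resilience: The complexity of some graph division games. arXiv:2605.17572, 2026.

[8] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[9] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*. Academic Press, 1972.
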